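\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[bf]{caption}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newcommand{\Fa}{\mathcal{F}_1}
\newcommand{\Fb}{\mathbb{F}_1}

\title{Macro F1 versus Macro F1\\ on Every Class Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{a note}

\begin{document}
\maketitle

\begin{abstract}
Opitz and Burst showed that the two formulas known as `macro F1' can rank
classifiers differently. We ask whether one can always remove the disagreement by
changing the class proportions of the test set. For two classifiers with irreducible
confusion matrices, one can: on some class distribution, both formulas report exactly
the same margin. For three classifiers, one cannot. For leaderboards of arbitrary
size we find the exact answer. With $n$ classes, and under two generic conditions,
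the largest Kendall correlation between the two rankings that a choice of class
distribution can guarantee is $-1+2/n$. With many classes, the two macro F1 scores
can thus rank a leaderboard in almost opposite orders on every class distribution.
\end{abstract}

\section{Introduction}

Opitz and Burst \cite{ob} distinguish two metrics that share the name `macro F1'.
They give a pair of classifiers that the metrics order differently on one imbalanced
data set, and they identify imbalance as a likely cause of diverging scores. Suppose,
then, that the organiser of a shared task may inspect all submissions and afterwards
weight the test classes in any way. How much agreement between the two rankings can
the organiser obtain?

\paragraph{Preliminaries}
There are $n\geq2$ classes. A \emph{classifier} is a column-stochastic $n\times n$
matrix $A$, where $A_{il}$ is the probability of predicting $i$ on an item of class
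$l$. Let $\Sigma$ be the closed probability simplex. A \emph{class distribution} is a
vector $p$ in its interior $\Sigma^\circ$. It yields the confusion matrix
$(A_{il}p_l)_{il}$,\footnote{Varying $p$ is the `prevalence scaling' of \cite{opitz}.
Siblini et al.\ \cite{siblini} similarly calibrate binary metrics to a reference
prior.} with precision and recall
\begin{equation}
P_i=\frac{A_{ii}p_i}{(Ap)_i},\qquad R_i=A_{ii}.
\end{equation}
Write $\bar P,\bar R$ for their arithmetic means, and let $H(x,y)=2xy/(x+y)$, with
$0/0=0$. The macro recall $\bar R$ does not depend on $p$.

\paragraph{The two metrics}
In the terminology of \cite{ob}, \emph{averaged F1} and \emph{F1 of averages} are
\begin{equation}
\Fa(A,p)=\frac1n\sum_iH(P_i,R_i)=\frac2n\sum_i\frac{A_{ii}p_i}{p_i+(Ap)_i},
\qquad
\Fb(A,p)=H(\bar P,\bar R).
\end{equation}
For matrices with positive entries, these expressions are jointly continuous in $A$
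and $p\in\Sigma$, and we use them on the boundary of $\Sigma$ as well.

\paragraph{Leaderboards}
A \emph{leaderboard} $L$ is a finite set of $k\geq2$ classifiers such that
\begin{itemize}
\item no two of them have the same macro recall, and
\item their common confusions connect the classes: the directed graph with an edge
$l\to i$ whenever $A_{il}>0$ for all $A\in L$ is strongly connected.
\end{itemize}
Almost every $k$-tuple of classifiers meets both conditions. A single classifier is
\emph{irreducible} if its own graph is strongly connected.

A pair $A,B$ is \emph{concordant} at $p$ if the product of the margins
$\Fa(A,p)-\Fa(B,p)$ and $\Fb(A,p)-\Fb(B,p)$ is positive, and \emph{reversed} if it is
negative. Kendall's correlation \cite{kendall} between the two rankings is
\begin{equation}
\tau(L,p)=\frac{\#\{\text{concordant pairs}\}-\#\{\text{reversed pairs}\}}{\binom k2}.
\end{equation}
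Earlier comparisons of metrics examine given data sets or given collections of
performances.\footnote{Besides \cite{ob,opitz}: G\"osgens et al.\ \cite{gosgens}
count inconsistent comparisons between measures, Siblini et al.\ \cite{siblini}
measure rank correlations on balanced and imbalanced data, and Pi\'erard et al.\
\cite{pierard1,pierard2} use Kendall's $\tau$ to find the best compromise between two
binary scores.} We know of no previous result on $\sup_p\tau(L,p)$. Section 2
determines its worst case, and Section 3 gives examples that can be checked by hand.

\section{Mathematical analysis}

\paragraph{Theorem} For every $n\geq2$:
\begin{enumerate}
\item For any two irreducible classifiers $A,B$ there is $p\in\Sigma^\circ$ with
\[
\Fa(A,p)-\Fa(B,p)=\Fb(A,p)-\Fb(B,p).
\]
\item There is a leaderboard of three classifiers on which, for every $p$, no member
is last under both metrics. There is also a leaderboard on which, for every $p$, no
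member is first under both metrics.
\item With the infimum taken over all leaderboards,
\[
\inf_L\ \sup_{p\in\Sigma^\circ}\ \tau(L,p)=-1+\frac2n .
\]
\item If every recall of every member of $L$ is at least $1-\eta$, then
$\sup_p\tau(L,p)\geq1-C_n\sqrt\eta$, where $C_n$ depends only on $n$.
\end{enumerate}
The main result is (3.). For (1.), let $\Delta=\Fb-\Fa$. We use two facts from
\cite{ob}: $\Delta\geq0$ (for real matrices, by concavity of $H$), and $\Delta=0$ if
$P_i=R_i$ for all $i$. Viewed as a Markov chain, an irreducible $A$ has a stationary
distribution $\pi_A\in\Sigma^\circ$. Since $A\pi_A=\pi_A$, we get
$\Delta(A,\pi_A)=0$. Hence the continuous function $\Delta(A,p)-\Delta(B,p)$ is at
most $0$ at $\pi_A$ and at least $0$ at $\pi_B$. It vanishes somewhere on the segment
between them, which proves (1.).

The constructions for (2.) and (3.) rest on the Lemma below. All remaining proofs are
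in the appendix.

\paragraph{Lemma}
Let $b\in\Sigma^\circ$ and $Q(p)=p^\top Sp$, where $S$ is any symmetric matrix with
zero diagonal. For small $\varepsilon>0$,
\begin{equation}\label{eq:A}
A^\varepsilon_{il}=b_i\bigl(1+\varepsilon((Sb)_l-S_{il})\bigr)
\end{equation}
is a classifier with positive entries and macro recall $(1+\varepsilon Q(b))/n$.
Uniformly in $p\in\Sigma$,
\begin{align}
\Fa(A^\varepsilon,p)&=\frac2n\,\Phi(p)+O(\varepsilon),
&\Phi(p)&=\sum_i\frac{b_ip_i}{b_i+p_i},\label{eq:phi}\\
\Fb(A^\varepsilon,p)&=\frac1n+\frac{\varepsilon}{2n}\,\Gamma(p)+O(\varepsilon^2),
&\Gamma(p)&=Q(b)+Q(p).\label{eq:gamma}
\end{align}

\noindent In words:
\begin{itemize}
\item $A^\varepsilon$ guesses labels from the distribution $b$ (its bias) and has a
small amount of skill, described by $Q$. To leading order, $\Fa$ sees only the bias.
For $\Fb$ all pure guessers tie, so the skill decides.\footnote{The case
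$\varepsilon=0$ is known. Opitz \cite{opitz} shows that every guesser has $\Fb=1/n$,
while $\Fa\leq1/n$ with equality only for $b=p$.} Bias and skill can be chosen
independently.
\item Some agreement is unavoidable. If one class fills almost the whole test set,
$\Fa$ ranks by the recall of that class and $\Fb$ ranks by macro recall. Each pair is
then concordant for at least one of the $n$ classes, so some class makes a fraction
$1/n$ of the pairs concordant. By (3.), the freedom to use all other class
distributions adds nothing to this guarantee.
\end{itemize}

\section{Numerical examples}

\paragraph{Three classifiers}
Normalising the columns in Tables 1 and 2 of \cite{ob} gives a fair coin $U$ and a
biased classifier $A$. We add the mirror image $A'$ of $A$:
\[
U=\begin{pmatrix}0.5&0.5\\0.5&0.5\end{pmatrix},\qquad
A=\begin{pmatrix}0.1&0.05\\0.9&0.95\end{pmatrix},\qquad
A'=\begin{pmatrix}0.95&0.9\\0.05&0.1\end{pmatrix}.
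\]
The pair $U,A$ is reversed at $p_1=1/3$, the distribution used in \cite{ob}.
Table~\ref{tab:three} shows that it stays reversed on balanced data. It is concordant
at the very imbalanced $p_1=1/19$, which is stationary for $A$.

\begin{table}[!htb]
\centering
\begin{tabular}{l cc cc cc}
\toprule
&\multicolumn{2}{c}{$p_1=1/19$}&\multicolumn{2}{c}{$p_1=1/3$}
&\multicolumn{2}{c}{$p_1=1/2$}\\
&$\Fa$&$\Fb$&$\Fa$&$\Fb$&$\Fa$&$\Fb$\\
\midrule
$U$ &0.375&0.500&0.486&0.500&0.500&0.500\\
$A$ &0.525&0.525&0.479&0.555&0.420&0.556\\
$A'$&0.143&0.520&0.342&0.548&0.420&0.556\\
\bottomrule
\end{tabular}
\caption{The coin $U$ is always last under $\Fb$ and never last under $\Fa$.}
\label{tab:three}
\end{table}

No class distribution reconciles all three. For $A$ and $A'$ we have $P_i\geq p_i$, so
their $\Fb$ is at least $H(0.5,0.525)>0.51$, whereas $\Fb(U,p)=0.5$. On the other
hand, for $x=p_1\leq1/2$,
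\begin{align*}
\Fa(U,p)-\Fa(A',p)
&=\frac{1-x}{3-2x}-\frac{0.1(1-x)}{1.1-1.05x}
-\frac{x}{1+2x}\cdot\frac{0.05+0.85x}{0.9+1.05x}\\
&\geq\frac14-\frac1{11}-\frac14\cdot\frac13>0.07 .
\end{align*}
For $p_1\geq1/2$ the same bound holds with $A$ in place of $A'$.

\paragraph{Disconnected confusions}
Connectivity is needed in (1.) and (3.). Take $n=21$ and two classifiers that always
recognise class 21 and send all their errors to it. On the other classes, $B$ has
recall $0.4$ throughout, while $B'$ has ten recalls of $1$ and ten of $0.01$. These
twenty classes have precision $1$ for every $p$. Consequently,
\[
\Fa(B',p)\leq\tfrac{11.2}{21}<\tfrac{20}{21}\cdot\tfrac47\leq\Fa(B,p),
\qquad
\Fb(B',p)\geq H(\tfrac{20}{21},\tfrac{11.1}{21})>0.6\geq\Fb(B,p),
\]
and the pair is reversed on every class distribution.

\section{Discussion and conclusion}

The disagreement between the two macro F1 rankings cannot in general be removed by
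reweighting the test set. Reweighting settles any single comparison of irreducible
classifiers, and it settles most comparisons at once if all classes are recognised
well enough. Otherwise, a fraction $1/n$ of concordant pairs is all that can be
promised. For two classes this means $\tau=0$, and for 100 classes $\tau=-0.98$.

Our extremal classifiers are only slightly better than chance, but the disagreement
does not require low scores. After adding classes that every system solves perfectly,
both scores can exceed $0.99$ while $\tau<-0.99$ on every class distribution (see the
end of Appendix~\ref{app:three}). The Lemma also qualifies the recommendation of
$\Fa$ in \cite{ob}: on classes that all systems find hard, $\Fa$ mainly rewards
matching the class frequencies.

The margins on the extremal leaderboards are very small, unlike those in Section 3,
and we have not determined the guarantee when small margins are counted as ties. If
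equal macro recalls are allowed, our lower bound covers only the pairs whose macro
recalls differ. Finally, we do not claim that the rate in (4.) is optimal.

\newpage
\begin{appendices}

\section{Proof Lemma}

Column $l$ of \eqref{eq:A} sums to $1+\varepsilon((Sb)_l-\sum_ib_iS_{il})=1$, because
$S$ is symmetric. All entries are positive for small $\varepsilon$. Since $S_{ii}=0$,
\[
R_i=b_i\bigl(1+\varepsilon(Sb)_i\bigr),\qquad
(A^\varepsilon p)_i=b_i\bigl(1+\varepsilon(p^\top Sb-(Sp)_i)\bigr).
\]
This gives $n\bar R=1+\varepsilon Q(b)$ and \eqref{eq:phi}. Furthermore,
\[
n\bar P=\sum_ip_i\bigl(1+\varepsilon((Sb)_i-p^\top Sb+(Sp)_i)\bigr)+O(\varepsilon^2)
=1+\varepsilon Q(p)+O(\varepsilon^2).
\]
Now \eqref{eq:gamma} follows from $H(1+x,1+y)=1+\frac{x+y}2+O(x^2+y^2)$. The error
terms are uniform because all denominators are bounded away from zero on $\Sigma$.
\qed

\paragraph{Transfer to leaderboards}
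Call $(b,Q)$ a \emph{model}, with scores $\Phi$ and $\Gamma$. Given finitely many
models, a \emph{comparison} is a strict inequality between the $\Phi$-scores of two of
them, or between their $\Gamma$-scores. Consider any statement of the form
\begin{quote}
`at every $p\in\Sigma$, all comparisons in at least one of the sets
$\mathcal C_1,\dots,\mathcal C_r$ hold'.
\end{quote}
\emph{If it is true for the models, then it is true for some leaderboard, with
$\Fa,\Fb$ in place of $\Phi,\Gamma$.}

Indeed, the maximum over the sets of the smallest margin in the set is continuous and
positive on the compact set $\Sigma$. So the statement survives all uniformly small
changes of the scores. By the Lemma, $\frac n2\Fa\to\Phi$ and
$\frac{2n}\varepsilon(\Fb-\frac1n)\to\Gamma$ uniformly. Thus the statement holds for
the classifiers $A^\varepsilon$ with a common small $\varepsilon$. These matrices are
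positive, so for the same reason it holds for all tuples of classifiers close enough
to them. Among those we choose positive matrices with distinct traces. They can be
taken rational, and then correspond to integer confusion matrices at every rational
$p$.

Below we use the following quadratic forms, whose matrices have zero diagonal:
\[
V(p)=\sum_{i\neq l}p_ip_l,\qquad W_j(p)=p_j\sum_{i\neq j}p_i .
\]
On $\Sigma$ we have $W_j=p_j(1-p_j)$ and $V\geq2W_j\geq0$. Both forms are positive on
$\Sigma^\circ$.

\section{Proof Theorem 2.}

By the transfer, it is enough to construct models.

\paragraph{Last place}
Choose $b,b'\in\Sigma^\circ$ that differ in every coordinate. Take the models $(b,V)$,
$(b',V)$ and $(\frac{b+b'}2,0)$. The first two have $\Gamma>0$ on $\Sigma$, and the
third has $\Gamma=0$. The function $y\mapsto xy/(x+y)$ is strictly concave for $x>0$.
Hence, at every $p\in\Sigma$, the $\Phi$-score of the third model exceeds the mean of
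the other two. So the third model is strictly last under $\Gamma$ and strictly beats
another model under $\Phi$.

\paragraph{First place}
Choose $b,b'\in\Sigma^\circ$ with $v=V(b)\neq V(b')=v'$. Let $X=(b,V/\sqrt v)$ and
$X'=(b',V/\sqrt{v'})$. At $p=b$,
\[
\Gamma_{X'}(b)=\sqrt{v'}+v/\sqrt{v'}>2\sqrt v=\Gamma_X(b).
\]
So $X'$ beats $X$ under $\Gamma$ on an open neighbourhood $O$ of $b$. For a model with
bias $c$,
\[
\Phi(p)=\frac12-\frac14\sum_i\frac{(p_i-c_i)^2}{p_i+c_i}.
\]
This is below $\frac12$ for $p\neq c$ and tends to $\frac12$ as $c\to p$. At each
$p\neq b$, therefore, some model $(c,0)$ beats $X$ under $\Phi$. By compactness,
finitely many such models suffice for all of $\Sigma\setminus O$. Add them, and do the
same for $X'$. Each added model loses to $X$ under $\Gamma$ everywhere. Thus, at every
$p$, every model is strictly beaten under at least one score. \qed

\section{Proof Theorem 3.}\label{app:three}

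\paragraph{Lower bound}
Fix a leaderboard and a class $a$. Let $\ell(i)$ be the distance from $a$ to $i$ in
the graph of common confusions. Take $p_i$ proportional to $t^{\ell(i)}$ and let
$t\downarrow0$.

Each $i\neq a$ has an incoming edge $l\to i$ with $\ell(l)=\ell(i)-1$. For every
member $A$ this gives $P_i\leq tA_{ii}/A_{il}\to0$. If $A_{aa}>0$, then $P_a\to1$, and
\[
\Fa(A,p)\to\tfrac1nH(1,A_{aa}),\qquad \Fb(A,p)\to H(\tfrac1n,\bar R(A)).
\]
If $A_{aa}=0$, both limits are $0$. So every pair with $\bar R(A)>\bar R(B)$ and
$A_{aa}>B_{aa}$ is concordant for small $t$.

Any two members can be named so that $\bar R(A)>\bar R(B)$, and then $A_{aa}>B_{aa}$
for at least one $a$. Hence one class $a$ serves at least a fraction $1/n$ of all
pairs. For this class and small $t$, we get $\tau\geq\frac1n-(1-\frac1n)$.

\paragraph{Upper bound: preliminaries}
We use $n$ families of models, where family $j$ is biased towards class $j$. Set
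$\beta=\frac1{10n}$ and $\alpha=1-(n-1)\beta>0.9$. For $0\leq\sigma<\beta$, the model
$(j,\sigma)$ is given by
\[
b_j=\alpha+(n-1)\sigma,\qquad b_i=\beta-\sigma\ \ (i\neq j),\qquad
Q=(1+K\sigma)V-W_j .
\]
Denote its scores by $\Phi_{j,\sigma}$ and $\Gamma_{j,\sigma}$. The number
$c(\sigma)=Q(b)$ is a polynomial in $\sigma$ that does not depend on $j$. Its
derivative $c'(0)$ is an affine function of $K$ with positive slope. Fix $K>0$ with
$c'(0)>0$. Then, for all small $\sigma>0$ and all $p\in\Sigma$,
\begin{equation}\label{eq:up}
\Gamma_{j,\sigma}(p)-\Gamma_{j,0}(p)=c(\sigma)-c(0)+K\sigma V(p)>0 .
\end{equation}
For the other score we have, uniformly on $\Sigma$,
\begin{equation}\label{eq:d}
\begin{gathered}
\Phi_{j,\sigma}(p)-\Phi_{j,0}(p)=\sigma d_j(p)+O(\sigma^2),\\
d_j(p)=(n-1)\Bigl(\frac{p_j}{p_j+\alpha}\Bigr)^2
-\sum_{i\neq j}\Bigl(\frac{p_i}{p_i+\beta}\Bigr)^2 .
\end{gathered}
\end{equation}
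At $\sigma=0$, the families compare as follows:
\begin{equation}\label{eq:base}
\Phi_{j,0}-\Phi_{l,0}=f(p_j)-f(p_l),\qquad
\Gamma_{j,0}-\Gamma_{l,0}=-(p_j-p_l)(1-p_j-p_l).
\end{equation}
Here $f(x)=\frac{\alpha x}{x+\alpha}-\frac{\beta x}{x+\beta}$ is strictly increasing
on $[0,1]$, because $f'(x)=(\frac\alpha{x+\alpha})^2-(\frac\beta{x+\beta})^2>0$ for
$x>0$. So at $\sigma=0$ each pair is reversed or tied. The parameter $\sigma$ serves
to break the ties.

Call an ordered pair $(j,l)\in\{1,\dots,n\}^2$, with $j=l$ allowed,
\emph{exceptional at $p$} if
\[
\text{(a)}\ \ p_j=p_l\text{ and }d_j(p)\geq0,
\qquad\text{or}\qquad
\text{(b)}\ \ p_j>p_l\text{ and }p_j+p_l=1 .
\]
Call a triple $(p,\sigma,\sigma')$ \emph{good} if, for at least $n^2-n$ of the pairs
$(j,l)$, the models $(j,\sigma)$ and $(l,\sigma')$ are reversed at $p$ with respect to
$\Phi$ and $\Gamma$. The good triples form an open subset of
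$\Sigma\times[0,\beta)^2$. For $0\leq\theta'<\theta$, define the compact set
\[
Z(\theta',\theta)=\{p\in\Sigma:\ |p_j-p_l|\notin(\theta',\theta)
\text{ for all }j,l\}.
\]
We prove three claims in turn.
\begin{enumerate}
\item At every $p\in\Sigma$, at most $n$ pairs are exceptional.
\item For every $\theta\in(0,\beta)$ there are $0<\theta'<\sigma<\theta$ such that
$(p,\sigma,\sigma')$ is good for all $p\in Z(\theta',\theta)$ and all
$\sigma'\in[0,\theta']$.
\item There are leaderboards $L_m$ with
$\limsup_{m\to\infty}\sup_p\tau(L_m,p)\leq-1+2/n$.
\end{enumerate}

\paragraph{Proof 1.}
Let $T=\{j:d_j(p)\geq0\}$ and $s=|T|$. If $p_j=0$ then $d_j(p)<0$, so $T$ lies in the
support of $p$. If $p_j=p_l$ then $d_j(p)=d_l(p)$, so all pairs of type (a) lie in
$T\times T$.

We first show that $s^2\leq n$. Assume $s\geq2$, and choose $j\in T$ for which $x=p_j$
is smallest. Then $0<x\leq1/s$. Keeping only the indices in $T$ in the sum in
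\eqref{eq:d}, we obtain
\[
\frac{n-1}{s-1}\geq\Bigl(\frac{x+\alpha}{x+\beta}\Bigr)^2
\geq\Bigl(\frac{1+s\alpha}{1+s\beta}\Bigr)^2
\geq\frac{0.81(s+1)^2}{1.21}\geq s+1 .
\]
Thus $s^2\leq n$. Now distinguish cases by the support of $p$.
\begin{itemize}
\item At least three classes: there is no pair of type (b), so the count is at most
$s^2\leq n$.
\item Two classes: every exceptional pair has both entries in the support, so the
count is at most $4$. This suffices for $n\geq4$. For $n\leq3$ we have $s\leq1$ and at
most one pair of type (b), so the count is at most $2$.
\item One class $j$: only the $n$ pairs $(j,l)$ can be exceptional. \qed
\end{itemize}

\paragraph{Proof 2.}
Fix $p\in Z(0,\theta)$ and a pair $(j,l)$ that is not exceptional at $p$. We show that
there is $\delta>0$ such that $(j,\sigma)$ and $(l,0)$ are reversed at $p'$ whenever
$0<\sigma<\delta$, $p'\in Z(0,\theta)$ and $\|p'-p\|<\delta$. There are three cases.
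\begin{enumerate}
\item[(i)] $p_j=p_l$ and $d_j(p)<0$. For $p'$ near $p$ we have $|p'_j-p'_l|<\theta$,
and so $p'_j=p'_l$ by the definition of $Z(0,\theta)$. Both differences in
\eqref{eq:base} then vanish at $p'$. By \eqref{eq:d} and the continuity of $d_j$, we
get $\Phi_{j,\sigma}(p')<\Phi_{l,0}(p')$. By \eqref{eq:up},
$\Gamma_{j,\sigma}(p')>\Gamma_{l,0}(p')$.
\item[(ii)] $p_j<p_l$. By \eqref{eq:base} and continuity,
$\Phi_{j,\sigma}(p')<\Phi_{l,0}(p')$. Since $p'_j<p'_l$, equations \eqref{eq:up} and
\eqref{eq:base} give $\Gamma_{j,\sigma}(p')>\Gamma_{j,0}(p')\geq\Gamma_{l,0}(p')$.
\item[(iii)] $p_j>p_l$ and $p_j+p_l<1$. The differences in \eqref{eq:base} are
non-zero at $p$ and have opposite signs. These signs persist by continuity.
\end{enumerate}
Take the smallest $\delta$ over the non-exceptional pairs. By claim 1,
$(p',\sigma,0)$ is good for all such $p'$ and $\sigma$. Finitely many of these
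neighbourhoods cover $Z(0,\theta)$. Hence there is one $\sigma\in(0,\theta)$ such that
$(p,\sigma,0)$ is good for all $p\in Z(0,\theta)$.

Fix this $\sigma$. The set of $(p,\sigma')$ for which $(p,\sigma,\sigma')$ is good is
open and contains $Z(0,\theta)\times\{0\}$. As $\theta'\downarrow0$, the compact sets
$Z(\theta',\theta)\times[0,\theta']$ decrease to $Z(0,\theta)\times\{0\}$. So they lie
in the open set for all small $\theta'>0$. \qed

\paragraph{Proof 3.}
Start with $\theta_0=\beta/2$ and apply claim 2 repeatedly to obtain
\[
\theta_0>\sigma_1>\theta_1>\sigma_2>\dots>\sigma_m>\theta_m>0 .
\]
Consider the $nm$ models $(j,\sigma_h)$, and let $p\in\Sigma$ be arbitrary. The
intervals $(\theta_h,\theta_{h-1})$ are disjoint, so at most $\binom n2$ of them
contain one of the numbers $|p_j-p_l|$. Thus $p\in Z(\theta_h,\theta_{h-1})$ for at
least $m-\binom n2$ indices $h$. If $h<h'$ are two such indices, then
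$\sigma_{h'}<\theta_h$, and so $(p,\sigma_h,\sigma_{h'})$ is good. The fraction of
reversed pairs at $p$ is therefore at least
\[
\rho_m=(n^2-n)\binom{m-\binom n2}{2}\Big/\binom{nm}{2}.
\]
This bound does not depend on $p$, and $\rho_m\to1-1/n$. The transfer yields a
leaderboard $L_m$ with the same bound at every $p$. Hence
$\sup_p\tau(L_m,p)\leq1-2\rho_m\to-1+2/n$. \qed

\paragraph{Remark on the scores}
All these models have $Q(b)>0$, so the members of $L_m$ can be chosen with macro
recall above $1/n$. Now add $N$ classes that are always recognised and never predicted
wrongly. Let $p$ denote the class distribution conditioned on the original $n$
classes. The computation for the Lemma gives
\[
(N+n)\,\Fa=N+2\Phi(p)+O(\varepsilon),\qquad
(N+n)\,\Fb=N+1+\tfrac\varepsilon2\Gamma(p)+O(\varepsilon^2).
\]
For small $\varepsilon$, the bound $\tau\leq1-2\rho_m$ therefore still holds on every
class distribution, and both scores are at least $N/(N+n)$. Taking $n$, $m$ and $N$
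large, in this order, gives the example in Section 4. These classifiers are not
irreducible. Each of them has a positive stationary distribution, however, so the proof
of (1.) still reconciles any two of them.

\section{Proof Theorem 4.}

All constants here depend only on $n$. We may assume that $\eta$ is small, since
otherwise the claim follows by enlarging $C_n$. Draw $w$ uniformly from $[1,2]^n$ and
take $p$ proportional to $w$.

Parametrise classifiers by their off-diagonal entries. Near the identity matrix, both
metrics are smooth in these entries and in $w$. At the identity, the derivative with
respect to $A_{il}$ is $-1$ for $R_l$, it is $-w_l/w_i$ for $P_i$, and it is $0$ for
all other precisions and recalls. So both metrics have the same derivative
$-\frac1{2n}(1+w_l/w_i)$ there.

Take two members $A,B$. Let $d=\max_{i\neq l}|A_{il}-B_{il}|>0$ and $D=(A-B)/d$. The
segment from $B$ to $A$ stays within $O(\eta)$ of the identity. By the mean value
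theorem, each of the two margins equals
\[
-\frac d{2n}\bigl(\Lambda(w)+O(\eta)\bigr),\qquad
\Lambda(w)=\sum_{x\neq y}D_{xy}\Bigl(1+\frac{w_y}{w_x}\Bigr).
\]
Hence the pair is concordant unless $|\Lambda(w)|\leq C\eta$.

Choose $i\neq l$ with $|D_{il}|=1$. As a function of $w_l$, the expression
$w_l\Lambda(w)$ is a quadratic polynomial with leading coefficient
$\lambda=\sum_{x\neq l}D_{xl}/w_x$. This coefficient is monotone in $w_i$, with slope
at least $1/4$ in absolute value. So $\lambda$ has a density bounded by $4$, and
$\mathbb E|\lambda|^{-1/2}\leq1+4\int_{-1}^1|u|^{-1/2}du=17$.

If $|\Lambda(w)|\leq C\eta$, then $w_l$ lies within $\sqrt{2C\eta/|\lambda|}$ of one of
the two complex roots of the polynomial. Given the other coordinates, this has
probability at most $4\sqrt{2C\eta/|\lambda|}$. The pair thus fails to be concordant
with probability at most $68\sqrt{2C\eta}$. Averaging over all pairs gives
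$\mathbb E\,\tau(L,p)\geq1-136\sqrt{2C\eta}$, and some $p$ attains at least this
value. \qed

\end{appendices}
\end{document}
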